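# Worst-case behavior of the Polak-Ribière method constrained by the Fletcher-Reeves method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many iterations the hybrid conjugate gradient method of Gilbert and Nocedal can need to bring the gradient norm below $\varepsilon$. The objective may be non-convex; the Lipschitz constant of its gradient and the diameter of its level set are fixed. The worst case is $\Theta(\varepsilon^{-4})$ under the strong Wolfe conditions with $\sigma_1\le 1/10$ and $\sigma_2<1/2$. It is $\Theta(\varepsilon^{-6})$ if each line search stops at the first stationary point, and $\exp\Theta(\varepsilon^{-2})$ if it may stop at any stationary point that is no higher than the first. The lower bounds use functions of eight variables that depend on $\varepsilon$. All three orders drop if the lower limit $-\beta_k^{\rm FR}$ of the method is multiplied by a constant in $[0,1)$.

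**Key words:** conjugate gradient method, hybrid method, worst-case complexity, line search.

## 1. Introduction.

This paper is about the cost of allowing negative parameters in a conjugate gradient method. To minimize a smooth function $f$ with gradient $g$, we use the iteration

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad x_{k+1}=x_k+\alpha_kd_k. \tag{1.1}$$

The Fletcher-Reeves (FR) and Polak-Ribière (PR) parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PR}=\frac{\langle g_k,g_k-g_{k-1}\rangle}{\|g_{k-1}\|^2},$$

and we combine them as

$$\beta_k=\max\{-\mu\beta_k^{\rm FR},\ \min\{\beta_k^{\rm PR},\beta_k^{\rm FR}\}\},\qquad 0\le\mu\le1. \tag{1.2}$$

Non-negative hybrids were considered by Touati-Ahmed and Storey (1990) and by Hu and Storey (1991), whose choice is $\mu=0$. Extending the analysis of Al-Baali (1985), Gilbert and Nocedal (1990) proved global convergence whenever $|\beta_k|\le\beta_k^{\rm FR}$, and proposed $\mu=1$ in their formula (3.7). We call this the *PR-FR method*. They argued that it escapes the long sequences of tiny steps that Powell (1977) had found in the FR method, because a short step makes $\beta_k$ small. This is their Property $(*)$.

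Negative parameters are known to be dangerous without the FR bound. Powell (1984) made the PR method travel back and forth without converging, and Dai et al. (1999) showed that the condition $\beta_k\ge0$ cannot be relaxed for methods of PR type. As for iteration counts, steepest descent needs $O(\varepsilon^{-2})$; see Cartis, Gould and Toint (2010). Chan-Renous-Legoubin and Royer (2022) give bounds for conjugate gradient methods with a restart test. Das Gupta et al. (2023) treat the FR and PR methods on strongly convex functions. We know of no earlier determination of the non-convex worst case of the PR-FR method.

Let $L$ be the Lipschitz constant of $g$, let $D$ bound the diameter of the initial level set, and put $B=LD/\varepsilon$. As $B\to\infty$, we obtain the following worst-case iteration counts.

| Line search | $\mu=1$ | fixed $\mu<1$ |
|---|---|---|
| strong Wolfe, $\sigma_2<1/2$ | $\Theta(B^4)$ | $O(B^3)$ |
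| first stationary point | $\Theta(B^6)$ | $O(B^4)$ |
| global minimizer | $O(B^6)$ | $O(B^4)$ |
| any stationary point no higher than the first | $\exp\Theta(B^2)$ | $O(B^4)$ |

The upper bounds hold in every dimension. The lower bounds hold in $\mathbb R^8$, with a function depending on $B$, and the first of them assumes $\sigma_1\le1/10$. Where a line search leaves a choice, the worst admissible steps are meant.

In §2 we fix the setting, and in §3 we prove the upper bounds. In §4 we construct polygons along which the PR-FR method oscillates with $\beta_k=\pm\beta_k^{\rm FR}$ at every iteration. In §5 we fit objective functions to them. Some remarks follow in §6.

## 2. Preliminaries.

**Assumptions 2.1** (i) *The set $\{x:f(x)\le f(x_1)\}$ has diameter at most $D$.* (ii) *The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$.*

We consider four line searches.

- **(W)** The strong Wolfe conditions, with $0<\sigma_1<\sigma_2<\frac12$:
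$$f(x_{k+1})\le f(x_k)+\sigma_1\alpha_k\langle g_k,d_k\rangle,\qquad |\langle g_{k+1},d_k\rangle|\le-\sigma_2\langle g_k,d_k\rangle .$$
- **(E)** $\alpha_k$ is the smallest positive stationary point $\hat\alpha_k$ of $\alpha\mapsto f(x_k+\alpha d_k)$.
- **(G)** $\alpha_k$ minimizes this function over $\alpha>0$.
- **(I)** $\alpha_k$ is a positive stationary point and $f(x_{k+1})\le f(x_k+\hat\alpha_kd_k)$.

The inequality in (I) is the ideal line search condition (2.6) of Gilbert and Nocedal. Both (E) and (G) are special cases of (I).

**Notation and definitions.** A *run of length $N$* consists of iterates $x_1,\dots,x_N$ with $\|g_k\|\ge\varepsilon$. Replacing $f(x)$ by $L\varepsilon^{-2}f(\varepsilon x/L)$, we assume until the end of §3 that $L=\varepsilon=1$ and $D=B\ge1$. The letters $c,C$ denote positive constants, which in §§2–3 may depend on $\sigma_1,\sigma_2$. We write $a\asymp b$ for $cb\le a\le Cb$.

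Put $s_k=x_{k+1}-x_k$ and $\delta_k=f(x_k)-f(x_{k+1})$. A minimizer of $f$ lies within distance $B$ of $x_1$, so

$$\sum_k\delta_k\le B^2/2. \tag{2.1}$$

Define

$$v_k=\frac{g_k}{\|g_k\|^2},\quad z_k=\frac{d_k}{\|g_k\|^2},\quad R_k=\|z_k\|,\quad u_k=\frac{z_k}{R_k},\quad \rho_k=\frac{\beta_k}{\beta_k^{\rm FR}}.$$

Then $\rho_k$ is the projection of $1-\langle g_{k-1},v_k\rangle$ onto $[-\mu,1]$, and

$$z_1=-v_1,\qquad z_k=\rho_kz_{k-1}-v_k. \tag{2.2}$$

The next lemma collects estimates that are essentially those of Al-Baali (1985) and of Gilbert and Nocedal (1990, Lemmas 3.1 and 4.1).

**Lemma 2.1** *Along a run of (1.1)-(1.2) with any of these line searches, the $d_k$ are descent directions and*

$$|\rho_k|\le\|s_{k-1}\|,\qquad R_k^2\le\rho_k^2R_{k-1}^2+3,\qquad R_k^2\le3k, \tag{2.3}$$

$$\|u_k-\operatorname{sgn}(\rho_k)u_{k-1}\|\le2/R_k\quad\text{if }\rho_k\ne0. \tag{2.4}$$

*Moreover,*

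$$\delta_k\ge\frac1{2R_k^2}\ \text{ under (I)},\qquad \delta_k\ge c\max\Big\{\frac{\|s_k\|}{R_k},\frac1{R_k^2}\Big\}\ \text{ under (W)}. \tag{2.5}$$

**Proof.** Let $a_k=-\langle g_k,z_k\rangle$. Under (I), $a_k=1$. Under (W), $a_1=1$ and $|a_k-1|\le\sigma_2a_{k-1}$, so $1-2\sigma_2\le a_k\le2$.

We have $\|v_k\|\le1$ and $|\rho_k|\le|\langle g_k-g_{k-1},v_k\rangle|$. Also, (2.2) gives $R_k^2=\rho_k^2R_{k-1}^2+(2a_k-1)\|v_k\|^2$. This proves (2.3). For (2.4), apply the inequality $\|a/\|a\|-b/\|b\|\|\le2\|a-b\|/\|a\|$ to $a=z_k$ and $b=\rho_kz_{k-1}$.

The initial slope along $u_k$ is $-a_k/R_k$. Under (I), the first stationary point is therefore at distance at least $1/R_k$, and $f$ falls by at least $1/(2R_k^2)$ before reaching it. Under (W), $\|s_k\|\ge(1-\sigma_2)a_k/R_k$ and $\delta_k\ge\sigma_1a_k\|s_k\|/R_k$. □

We also need the $C^{1,1}$ form of Whitney's extension theorem; see Azagra, Le Gruyer and Mudarra (2018).

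**Theorem 2.2** *Let a function $\phi$ and a vector field $\mathcal G$ on a subset of $\mathbb R^n$ satisfy, for all $x,x'$ in that subset,*

$$\|\mathcal G(x)-\mathcal G(x')\|\le C\|x-x'\|,\qquad |\phi(x)-\phi(x')-\langle\mathcal G(x'),x-x'\rangle|\le C\|x-x'\|^2. \tag{2.6}$$

*Then $\phi$ extends to a function on $\mathbb R^n$ whose gradient extends $\mathcal G$ and has Lipschitz constant $O(C)$.*

## 3. Upper bounds.

When $R_k$ is large, the search line turns slowly. Since the level set is bounded, the method must then regularly shorten its direction or reverse it. The following lemma makes quantitative the idea behind Theorem 4.3 of Gilbert and Nocedal. Let $m=\lceil4B\rceil$.

**Lemma 3.1** *In a run of length $N$, any $m$ consecutive indices in $[2,N]$ include one with $R_j<4m$ or $\rho_j\le\frac12$.*

**Proof.** Suppose this fails for $j=k+1,\dots,k+m$. For these $j$, (2.3) gives $\|s_{j-1}\|>\frac12$, and (2.4) gives $\|u_{j-1}-u_k\|\le\frac12$. Hence $\langle x_{k+m}-x_k,u_k\rangle>m/4\ge B$, which is impossible. □

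**Theorem 3.2** *Suppose that Assumptions 2.1 hold with $B\ge1$, and consider a run of (1.1)-(1.2) of length $N$.*

(a) *For every $\mu\in[0,1]$, we have $N\le CB^4$ under* (W), *$N\le CB^6$ under* (E) *or* (G), *and $N\le\exp(3B^2)$ under* (I).

(b) *If $\mu\le1-1/B$, then $N\le CB^3$ under* (W) *and $N\le CB^4$ under* (I).

**Proof.** Under (I), (2.1), (2.3) and (2.5) give $\sum_{k<N}1/(6k)\le B^2/2$. Thus $\log N\le3B^2$.

Under (W), put $S_k=\max\{1,R_k\}$, so that $S_1=1$. By (2.3) and (2.5),

$$S_{k+1}\le\|s_k\|R_k+\sqrt3\le C\delta_kS_k^2 .$$

Multiplying these inequalities gives $1\le\prod_{k<N}(C\delta_kS_k)$. The inequality of arithmetic and geometric means and (2.1) yield

$$N-1\le CB^2\max_kS_k. \tag{3.1}$$

As $S_k\le\sqrt{3N}$, we obtain $N\le CB^4$.

Now consider (E) or (G). Lemma 3.1 supplies at least $\lfloor(N-2)/m\rfloor$ indices $j\in[2,N-1]$ with $R_j<4m$ or $\rho_j\le\frac12$. We count them in three groups.

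*First group: $R_j<4m$.* Here $\delta_j\ge1/(32m^2)$, so there are at most $CB^4$ such indices.

*Second group: $|\rho_j|\le\frac12$ or $|\rho_{j+1}|\le\frac12$.* Let $\mathcal J=\{i\in[2,N]:|\rho_i|\le\frac12\}$. Summing the middle inequality of (2.3) gives $\sum_{\mathcal J}R_{i-1}^2\le4N$. By (2.1) and (2.5), $\sum_{\mathcal J}R_{i-1}^{-2}\le B^2$. The Cauchy-Schwarz inequality gives $|\mathcal J|\le2B\sqrt N$, so the group has at most $4B\sqrt N$ members.

*Third group: the remaining indices.* They satisfy $R_j\ge4m$ and $\rho_j<-\frac12$, and both $s_{j-1}$ and $s_j$ are longer than $\frac12$. We claim that

$$\delta_{j-1}+\delta_j\ge\frac1{8\sqrt{3N}}. \tag{3.2}$$

Under (E), $f$ decreases along both steps. The left side of (3.2) is therefore at least $f(p)-f(p')$, where $p=x_j-u_{j-1}/4$ and $p'=x_j+u_j/4$. We have $\langle g_j,p-p'\rangle=1/(4R_j)$, and $\|p-p'\|\le1/(2R_j)$ by (2.4). On the segment $[p,p']$ the gradient is within $\frac14$ of $g_j$. Thus $f(p)-f(p')\ge1/(8R_j)$.

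Under (G), let $\omega=\|s_{j-1}\|/(|\rho_j|R_{j-1})$. Then $1/R_{j-1}\le\omega\le2B/R_{j-1}\le1$, and the search ray contains the point $x_j+\omega z_j=x_{j-1}-\omega v_j$. Since $\rho_j<0$ implies $\langle g_{j-1},v_j\rangle>1$,

$$f(x_{j+1})\le f(x_{j-1})-\omega+\omega^2/2\le f(x_{j-1})-1/(2R_{j-1}).$$

This proves (3.2), so the third group has at most $CB^2\sqrt N$ members. Adding the three counts gives $N\le C(B^5+B^3\sqrt N)$, and (a) follows.

For (b), let $\mu'=\max\{\mu,\frac12\}$. Mark $j$ if $j=1$, $R_j<4m$ or $|\rho_j|\le\mu'$. By Lemma 3.1, there are no $m$ consecutive unmarked indices. Induction with (2.3) shows that, at marked indices,

$$R_j^2\le\max\{16m^2,\ 3m/(1-\mu'^2)\}\le CB^2 .$$

Hence $R_k\le CB$ for all $k$. Now use (3.1) under (W), and (2.1) and (2.5) under (I). □

## 4. Polygons along which the method oscillates.

From here on $\mu=1$. The preceding proof suggests what a slow run for (E) should look like. The number $R_k$ should grow like $\sqrt k$ without ever being reset, and about $B$ steps should separate consecutive reversals. Also, $f$ must fall by about $B^2$ while the gradients remain bounded. The iterates must therefore drift along a curve of length $B^2$ folded into a ball of radius $B$.

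We first choose the iterates and read off the gradients. Let $x_1,\dots,x_{N+1}$ be the vertices of a polygon whose unit edge directions satisfy $0<|\langle u_k,u_{k-1}\rangle|<1$. Set $R_1=1$ and

$$\rho_k=\operatorname{sgn}\langle u_k,u_{k-1}\rangle,\qquad R_k=\frac{R_{k-1}}{|\langle u_k,u_{k-1}\rangle|},\qquad z_k=R_ku_k .$$

Define $v_k$ by (2.2), and let $g_k=v_k/\|v_k\|^2$.

**Lemma 4.1** *Let $\Pi_k$ be the orthogonal projection onto $u_{k-1}^\perp$. Then*

$$v_k=-R_k\Pi_ku_k,\quad \langle g_k,u_{k-1}\rangle=0,\quad \langle g_k,u_k\rangle=-1/R_k,\quad R_k^2=R_{k-1}^2+\|v_k\|^2. \tag{4.1}$$

*Suppose also that*

$$\langle g_{k-1},g_k\rangle\le0\ \text{ if }\rho_k=1,\qquad \langle g_{k-1},g_k\rangle\ge2\|g_k\|^2\ \text{ if }\rho_k=-1. \tag{4.2}$$

*Then the PR-FR method computes from these gradients the directions $d_k=\|g_k\|^2z_k$.*

**Proof.** The identity $\rho_kz_{k-1}=R_k\langle u_k,u_{k-1}\rangle u_{k-1}$ gives (4.1). Condition (4.2) says that the projection of $1-\langle g_{k-1},v_k\rangle$ onto $[-1,1]$ is $\rho_k$. □

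The folded curve is a snowflake embedding of the line, built in the manner of Assouad (1983). The use of such curves to make a function vary while its gradient stays small goes back to Whitney (1935).

**Lemma 4.2** *There are points $\Gamma_q\in\mathbb R^6$, $q\ge0$, with $\|\Gamma_q\|\le C\sqrt q$, whose chords $[\Gamma_q,\Gamma_{q+1}]$ have lengths in $[\frac1{40},1]$. The directions of consecutive chords differ by less than $\pi/4$. The closed $\frac1{200}$-neighborhoods $U_q$ of the chords satisfy*

$$\operatorname{dist}(U_q,U_{q'})\ge c\sqrt{|q-q'|}\qquad\text{for }|q-q'|\ge2. \tag{4.3}$$

**Proof.** Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb C^3$, and put

$$\Gamma(a)=\sum_{j\ge0}4^j\big(\exp(\mathrm ia/16^j)-1\big)\mathbf e_{j\bmod3},\qquad\Gamma_q=\Gamma(q/16).$$

If $|a-a'|=d$, the $j$th term changes by at most $\min\{2\cdot4^j,d/4^j\}$. Thus $\|\Gamma(a)-\Gamma(a')\|\le C\sqrt d$.

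Let $d\ge\frac1{16}$, and let $j\ge0$ be least with $d\le16^j$. The $j$th term changes by at least $0.95\,d/4^j$. In the same coordinate, the earlier terms change by at most $\frac{32}{63}d/4^j$ in total, and the later ones by at most $\frac1{63}d/4^j$. Since $4^j\le4\sqrt d$, we get $\|\Gamma(a)-\Gamma(a')\|\ge\sqrt d/10$.

Finally, $\frac{62}{63}\le\|\Gamma'\|\le\frac43$ and $\|\Gamma''\|\le2$. These bounds give the claim about directions, and show that each chord is within $1/1024$ of its arc. The remaining claims follow. □

**Patterns.** For real $b$, put

$$G(b)=(1,b),\qquad V(b)=(1,b)/(1+b^2).$$

A *pattern* describes one round trip over an interval $[0,\ell]$. It has finitely many *sites*, including both ends, and each site has a *label* $b$. It has an outward strand $Y^+$ and a return strand $Y^-$, which are continuous piecewise linear maps from $[0,\ell]$ to $\mathbb R^2$. Each interior site belongs to one strand, whose derivative jumps there by $-V(b)$. There are no other jumps. For $W=Y^+-Y^-$ we require

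$$W(\ell)=0,\qquad W(0)=(T,0)\ \text{ with }T\ge0,\qquad W'=-V(b)\ \text{ at each end}, \tag{4.4}$$

where $b$ is the label of that end. We normalize by $Y^+(0)=0$ and $(Y^-)'(0)=0$. The derivative $W'$ jumps by $-V(b)$ at outward sites and by $+V(b)$ at return sites. To specify a pattern, it suffices to list the sites and check (4.4).

*The closed pattern* has $\ell=100$ and the label $3$ at both ends. Its outward sites $19,74,80,85$ have the labels $-1,2,-1,7$. Its return sites $81,26,20,15$ have the same labels, in that order. Condition (4.4) holds with $T=0$, because

$$-100V(3)-62V(-1)+48V(2)+60V(-1)+70V(7)=0 .$$

*The drifting pattern* depends on an integer $K\ge0$ and a large number $r$. It has $\ell=321+2K$. In terms of $\bar t=\ell-t$, the sites near the far end are as follows.

| $\bar t$ | strand | label | $170\,dW/d\bar t$ on the next interval | $170\,W$ |
|---|---|---|---|---|
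| 0 | end | $1/3$ | $(153,51)$ | $(0,0)$ |
| 1 | outward | $4$ | $(143,11)$ | $(153,51)$ |
| 57 | return | $-4$ | $(153,-29)$ | $(8161,667)$ |
| 103 | outward | $-4$ | $(143,11)$ | $(15199,-667)$ |
| 159 | return | $4$ | $(153,51)$ | $(23207,-51)$ |
| 160 | outward | $1/3$ | $(0,0)$ | $(23360,0)$ |

For $j=1,\dots,2K$ there is a return site at $\bar t=160+j$ and an outward site at $\bar t=160+j+1/r$, both with label $b=4(-1)^j$. Each such pair adds $V(b)/r$ to $W$. Near $t=0$ we repeat the table with $t$ in place of $\bar t$, the strands exchanged and the labels negated. Then (4.4) holds with $T=46720/170+2K/(17r)$.

A round trip in the closed pattern meets the labels $3,-1,2,-1,7$ twice. In the drifting pattern it meets

$$-\tfrac13,\ 4,\ -4,\ \underbrace{4,-4,\dots,4,-4}_{2K},\ \tfrac13,\ -4,\ 4,$$

and then the negatives of these numbers. In both patterns, cyclically consecutive labels $b',b$ satisfy

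$$1+b'b<0\ \text{ if $b$ is at an interior site},\qquad 1+b'b>2(1+b^2)\ \text{ if $b$ is at an end}. \tag{4.5}$$

Also $(Y^\pm)'=O(\ell)$ and $Y^\pm=O(\ell^2)$.

**The polygon.** Write points of $\mathbb R^8$ as $(t,X)$, with *transverse part* $X=(y,w)\in\mathbb R^6\times\mathbb R$. Let $\eta>0$ be a small constant and $M$ a large integer. The polygon consists of an initial arc and $M^2$ phases.

The initial arc lies in the plane $y=\Gamma_1$ and has $k_0=\lceil321^4/\eta^2\rceil$ unit edges. At $x_k$, for $2\le k\le k_0$, it turns through the angle $\arcsin k^{-1/2}$, alternately left and right. Then $R_k=\sqrt k$, $\|g_k\|=1$, and (4.2) holds. We place the arc so that its last edge runs from $(0,\Gamma_1,0)$ to $(1,\Gamma_1,0)$. It is then a graph over $t$ with slope at most 1. Reflecting in $w$ if necessary, we give the $w$-component of $g_{k_0}$ the sign opposite to the label at $t=0$.

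Phase $q$ begins at a vertex with $t=(-1)^{q-1}$ and transverse part $X_q=(y_q,0)$. Let $r=r_q$ be the value of $R_k$ at the preceding vertex, and take a pattern with

$$\ell^2\le\eta r. \tag{4.6}$$

Either all phases use the closed pattern, or all use drifting patterns. We describe a phase in local coordinates: change the signs of $t$ and $w$ if $q$ is even, and then subtract 1 from $t$.

Let $e=e_q$ be the unit vector from $y_q$ towards $\Gamma_{q+1}$, and identify $(p,w)\in\mathbb R^2$ with $(-pe,w)\in\mathbb R^7$. Round trip number $i=0,1,\dots$ follows first the outward and then the return strand of

$$X=X_q+\frac{Y^\pm(t)}r+\Big(\frac{iT}r+\frac\tau{r^2}\Big)(e,0). \tag{4.7}$$

Here $\tau=2i\ell+t$ on the outward strand and $\tau=2(i+1)\ell-t$ on the return strand. The vertices are the points over the sites of the strand being followed, ends included.

Each round trip advances by $\Delta e$, where $\Delta=T/r+2\ell/r^2$. We make $\lfloor\|\Gamma_{q+1}-y_q\|/\Delta\rfloor$ round trips. The last edge does not stop at $t=0$. It is prolonged to $t=-2$, where the next phase begins.

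Let $S$ be the sum of $\|V(b)\|^2$ over the sites, and put $\gamma=S/(2r^2\Delta)$. Then $\gamma\asymp1$ for the closed pattern and $\gamma\asymp\ell/r$ for drifting patterns.

**Lemma 4.3** *If $\eta$ is small enough, the following statements hold with constants independent of $q$ and $M$.*

(i) *Throughout phase $q$, $y\in U_q$ and $|w|\le1$. Also $y_{q+1}=\Gamma_{q+1}+O(1/r)$ and $\langle e_q,e_{q+1}\rangle>0$.*

(ii) *At a vertex with label $b$ in round trip $i$, we have $R_k\asymp r$, and the transverse part of $g_k$ is $\exp(-\gamma i\Delta)\,G(b)+O(1/r)$.*

(iii) *Condition (4.2) holds, and $\|g_k\|\asymp1$.*

(iv) *$r_{q+1}\ge(1+c\gamma)r_q$ and $N\ge c\,r_{M^2+1}^2$.*

**Proof.** We argue phase by phase. By (4.6), a small $\eta$ makes $r$ large and $Y^\pm/r$ small. Since $\Delta=O(1/r)$, (i) follows from Lemma 4.2.

At a vertex with label $b$, write the incoming and outgoing directions as positive multiples of $(\iota',P')$ and $(\iota,P)$, with $\iota,\iota'=\pm1$. Both $P$ and $P'$ are $O(\ell/r)=O(r^{-1/2})$, so $\rho_k=\iota\iota'$. The jump conditions and (4.4) give

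$$(\iota,P)=\rho_k(\iota',P')-(0,V(b))/r+O(r^{-2}).$$

This also holds at the first vertex of the phase, where $\rho_k=1$ and $P'=O(r^{-2})$. By (4.1),

$$v_k=(R_k/r)\,\big[\Pi_k(0,V(b))+O(1/r)\big].$$

The vector $\Pi_k(0,V(b))$ has transverse part $V(b)+O(1/r)$ and first component $O(r^{-1/2})$. Hence $g_k$ has transverse part $(r/R_k)[G(b)+O(1/r)]$ and first component $(r/R_k)\,O(r^{-1/2})$. The last identity in (4.1) gives

$$\log(R_k/R_{k-1})=\|V(b)\|^2/(2r^2)+O(r^{-3}). \tag{4.8}$$

A phase has $O(r^2/\ell)$ round trips, each with $O(\ell)$ vertices. Summing (4.8) gives $\log(R_k/r)=\gamma i\Delta+O(1/r)$, and (ii) follows.

Inside a phase, (4.2) now follows from the strict inequalities (4.5). At the first vertex of a phase $q\ge2$, the sign of $w$ has been changed. The two vectors $G$ therefore have scalar product $\langle e_{q-1},e_q\rangle-b'b\le-\frac13$, since $b'b$ is $\frac43$ or $21$. For $q=1$ we use the choice of reflection of the initial arc. This proves (iii).

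Finally, the right side of (4.8) is at least $\|V(b)\|^2/(4r^2)$, which gives the first part of (iv). The second follows from $R_N^2=\sum_k\|g_k\|^{-2}\le CN$. □

## 5. Lower bounds.

We now fix $\eta$, and allow constants to depend on it. Let $F_q(a)=(\exp(\gamma a)-1)/\gamma$, with the $\gamma$ of phase $q$. On bounded intervals, $F_q$ and $F_q''$ are uniformly bounded and $F_q'\asymp1$. Composing with $F_q$ will produce the exponential factor in Lemma 4.3(ii).

**Lemma 5.1** *Consider a polygon built from drifting patterns with $K\le M$. There is a function $f$ on $\mathbb R^8$, satisfying Assumptions 2.1 with $L\le C$ and $D\le CM$, such that $\nabla f(x_k)=g_k$ for $k\le N$. For $k<N$, the point $x_{k+1}$ is the first stationary point on the ray $x_k+\alpha u_k$, and is a strict local minimizer along it. If $K=0$ in every phase, these steps also satisfy* (W) *whenever $\sigma_1\le\frac1{10}$.*

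**Proof.** *Step 1: a function that decreases along one phase.* Choose a smooth function $b(t)$ equal to the label on a fixed small neighborhood of each integer site. Between consecutive integer sites, let it be monotone, with $|b'|$ at most $1.01$ times its mean value and with $|b''|\le C$. As $r$ is large, $b(t)$ equals the label at every site. Define

$$\Phi(t)=\langle G(b(t)),W(t)\rangle+2\bar t/r .$$

We claim that the one-sided derivatives satisfy

$$0<d\Phi/d\bar t\le C. \tag{5.1}$$

With dots denoting $d/d\bar t$, we have $\dot\Phi=\dot W_1+b\dot W_2+\dot bW_2+2/r$, and the upper bound is clear. For the lower bound we use the table.

- For $\bar t$ in $[0,1]$ or $[159,160]$, $170\dot\Phi\ge153$.
- On $[1,57]$ and $[103,159]$, $170\dot\Phi\ge143-44-667(1.01/7)>2$.
- On $[57,103]$, $170\dot\Phi\ge269$.

The same estimates hold near $t=0$. Between the two sites of a middle pair, $\dot\Phi=1+2/r$. Everywhere else, $\dot W=0$ and $|\dot bW_2|\le8.08\cdot4/(17r)<2/r$. This proves (5.1).

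Let $X^\pm(t)$ be the strands of a round trip, and put

$$A^\pm(t)=\frac d{dt}\langle G(b(t)),X^\pm(t)-X_q\rangle .$$

These functions do not depend on the round trip. They are bounded, and so are their derivatives between sites. The interval $\mathcal I(t)=(-A^-(t),-A^+(t))$ has length $\dot\Phi/r>0$. At an interior site exactly one of its endpoints jumps, by $1/r$, so its two one-sided limits are nested.

We choose a continuous function $h'(t)\in\mathcal I(t)$. At an interior site, take the midpoint of the smaller limiting interval. At $t=\ell$, take the midpoint. At $t=0$, where $\mathcal I=(-r^{-2},r^{-1}+r^{-2})$, take $h'(0)=0$. Between consecutive sites, interpolate linearly the relative position of $h'$ in $\mathcal I$. Sites are at least $1/r$ apart and $|\mathcal I|\le C/r$, so $h'$ is $C$-Lipschitz. With $h(0)=0$, set

$$\psi(t,X)=\langle G(b(t)),X-X_q\rangle+h(t)\qquad\text{on } Z_q=[0,\ell]\times U_q\times[-1,1].$$

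Per unit of $\tau$, the slope of $\psi$ is $A^++h'$ on outward strands and $-A^--h'$ on return strands. It therefore lies in $[-C/r,0)$. On leaving a vertex it is at most $-1/(2r)$: at interior sites it has just dropped by $1/r$, and at the ends this follows from the choice of $h'$.

During round trip $i$, $\psi$ falls from $-i\Delta$ to $-(i+1)\Delta$. In particular $h$ is bounded. Thus $\psi$ and $\nabla\psi$ are bounded on $Z_q$, and $\nabla\psi$ is $C$-Lipschitz there.

Define $\Psi=F_q(\psi)-C_1q$ on $Z_q$, with $C_1$ so large that every value on $Z_q$ exceeds every value on $Z_{q+1}$ by at least 1. By Lemma 4.3(ii), the transverse parts of $\nabla\Psi(x_k)$ and $g_k$ differ by $O(1/r)$. Both vectors have scalar product $O(1/r)$ with the incoming direction; at the first vertex of the phase this uses $h'(0)=0$. Hence

$$\|g_k-\nabla\Psi(x_k)\|\le C/R_k. \tag{5.2}$$

*Step 2: joining the phases.* Return to global coordinates. Let $J_0$ be the initial arc, and let $J_q$ be the segment of the polygon between $Z_q$ and $Z_{q+1}$. Where $J_q$ leaves $Z_q$, the slope of $\Psi$ along it is negative. Where it enters $Z_{q+1}$, the slope is a positive multiple of $-\langle e_q,e_{q+1}\rangle$ if $q\ge1$, and is zero if $q=0$.

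At $x_1,\dots,x_{k_0}$, prescribe the gradients $g_k$, and prescribe values that fall by 1 along each edge of $J_0$. Every edge of every $J_q$ now has length and drop of order 1, and bounded non-positive end slopes. Interpolate the values along it by a function whose derivative is $C$-Lipschitz and negative in the interior. Take this derivative as the tangential component of the gradient, and interpolate the normal component linearly.

We check (2.6) on the chain $J_0,Z_1,J_1,\dots,Z_{M^2}$. Two points $x,x'$ in the same piece, or in consecutive pieces, are joined within the chain by a path of length at most $C\|x-x'\|$. The prescribed gradient is Lipschitz along this path and integrates to the difference of the values. This gives (2.6).

By Lemmas 4.2 and 4.3(i), and because the phases alternate between $t\ge1$ and $t\le-1$, non-consecutive pieces with indices $q,q'$ are at least $c\sqrt{1+|q-q'|}$ apart. Their values differ by at most $C(1+|q-q'|)$ and their gradients are bounded. So (2.6) holds for them too.

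The chain lies in a ball $\|x\|\le C_0M$, and its values are $O(M^2)$. We may therefore also prescribe the value $\Psi(x_1)+1$ and the gradient $0$ for $\|x\|\ge2C_0M$. Theorem 2.2 extends $\Psi$ to $\mathbb R^8$ with a $C_2$-Lipschitz gradient, where $C_2$ is independent of $M$.

The slope of $\Psi$ is negative inside every edge, and is at most $-c/R_k$ on leaving $x_k$. Inequality (5.2) holds at every vertex.

*Step 3: correcting the gradients.* For a small constant $\kappa$, the balls of radius $\nu_k=\kappa/R_k$ about the $x_k$ are disjoint, and each meets only the edges at its center. Indeed, over a given $t$, successive strands have values of $\psi$ that differ by $\Phi(t)/r$ or by $\Delta-\Phi(t)/r$. At interior sites both numbers exceed $2/r$, by the table. At the ends, successive visits are $\Delta\asymp1/r$ apart. The assertion follows because $\psi$ is Lipschitz and the strands, extended by the adjoining $J_q$, are graphs of slope at most 1.

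For a small constant $\theta$, choose a smooth $\xi:[0,\infty)\to[-\theta,1]$ with integral zero. Let it equal 1 near 0, be non-positive on $[\frac12,1]$, and vanish beyond 1. Put $\chi(a)=a^{-1}\int_0^a\xi$. Choose also a smooth $\zeta$, vanishing beyond 1, with $0\le\zeta'\le1$ and $\zeta'(a)=a$ on $[0,\frac12]$. Define $f$ by adding to $\Psi$, for each $k$, the function

$$\langle g_k-\nabla\Psi(x_k),x-x_k\rangle\,\chi\Big(\frac{\|x-x_k\|}{\nu_k}\Big)+2C_2\nu_k^2\,\zeta\Big(\frac{\|x-x_k\|}{\nu_k}\Big).$$

By (5.2), these functions have uniformly bounded Hessians. Thus $L\le C$, $D\le CM$ and $\nabla f(x_k)=g_k$.

For a unit vector $u$, let $a(s)=\langle\nabla\Psi(x_k+su),u\rangle$. For $0\le s\le\nu_k$,

$$\frac d{ds}f(x_k+su)=a(s)+\big(\langle g_k,u\rangle-a(0)\big)\xi(s/\nu_k)+2C_2\nu_k\zeta'(s/\nu_k). \tag{5.3}$$

We apply this in three directions.

- Let $u=-u_{k-1}$. Then $\langle g_k,u\rangle=0$, $a(0)\ge0$, and $a(s)>0$ for $s>0$. The expression (5.3) is at least $C_2s$ for $s\le\nu_k/2$, and at least $a(s)$ for larger $s$.
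- Let $u=u_k$. Both $a(0)$ and $\langle g_k,u\rangle$ are at most $-c/R_k$. So (5.3) is at most $(-c+C\theta+3C_2\kappa)/R_k$, which is negative for small $\theta$ and $\kappa$.
- Let $u=u_{k-1}$. For small $s$, (5.3) is at least $C_2s$.

Hence the slope of $f$ is negative along each edge until its endpoint, and the endpoint is a strict local minimizer along the line.

*Step 4: the Wolfe conditions when $K=0$.* The second condition holds by (4.1). The steps of the initial arc and the steps between phases reduce $f$ by at least $\frac12$ when $\kappa$ is small, and they have $-\langle g_k,s_k\rangle\le1$.

Consider any other step, and let $\lambda$ be its extent in $t$. We have $-\langle g_k,s_k\rangle=(\lambda/R_k)(1+O(1/r))$. Along the step, $F_q'(\psi)=(r/R_k)(1+O(1/r))$, and Step 3 changed the values by $O(\kappa^2/r^2)$. It therefore suffices to show that $\psi$ falls by at least $0.11\lambda/r$.

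On the $\bar t$-intervals $[1,57]$ and $[103,159]$, and on their mirror images, $h'$ is the midpoint of $\mathcal I$. By the table, $\Phi$ changes by more than 30 on each of them. A step covering one of these intervals thus has a drop of at least $15/r$, and it has $\lambda\le102$.

Each remaining step has $\lambda\le2$ and begins with a unit interval on which $|\mathcal I|\ge0.9/r$. There the rate of descent is a fraction of $|\mathcal I|$ that is affine, positive, and initially at least $\frac12$. The drop is at least $0.225/r$. □

**Theorem 5.2** *Let $B=LD/\varepsilon$ be sufficiently large.*

(a) *There are a function on $\mathbb R^8$ and a starting point, satisfying Assumptions 2.1, for which the PR-FR method with the line search* (E) *has a run of length at least $cB^6$.*

(b) *If $\sigma_1\le\frac1{10}$, there are a function on $\mathbb R^8$ and a starting point, satisfying Assumptions 2.1, for which the PR-FR method has a run of length at least $cB^4$ whose steps satisfy* (W).

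*In both cases every step of the run ends at the first local minimizer along the search direction.*

**Proof.** For (a), use in phase $q$ the largest $K\le M$ allowed by (4.6). Then $\ell\ge c\min\{M,\sqrt{r_q}\}$, and Lemma 4.3(iv) gives

$$r_{q+1}\ge r_q+c\min\{M,\sqrt{r_q}\}.$$

After $O(M)$ phases we have $r_q\ge M^2$, and each later phase adds at least $cM$. Hence $r_{M^2+1}\ge cM^3$ and $N\ge cM^6$.

For (b), take $K=0$. Then $r_{q+1}\ge r_q+c$, so $N\ge cM^4$.

By Lemmas 4.1, 4.3 and 5.1, the method generates the polygon, with $\|g_k\|\ge c$, Lipschitz constant at most $C$ and diameter at most $CM$. Take $M$ to be the integer part of a small constant multiple of $B$, and rescale. □

In these examples a round trip lowers $f$ by about $1/r$, as the proof of (3.2) shows it must. The rule (I) lets a step pass over a small rise of $f$. With the closed pattern, this reduces the decrease to about $1/r^2$.

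**Theorem 5.3** *Let $B=LD/\varepsilon$ be sufficiently large. There are a function on $\mathbb R^8$ and a starting point, satisfying Assumptions 2.1, for which the PR-FR method has a run of length at least $\exp(cB^2)$. Every step of the run satisfies* (I) *and ends at a strict local minimizer along the search direction.*

**Proof.** Use the closed pattern, with one change: add $(i\bmod\lfloor r/2\rfloor)/r$ to the local coordinate $t$ of all vertices of round trip $i$. This alters only the direction of the last edge of each round trip. Since $(Y^-)'=0$ on that edge, its slope is still $O(r^{-2})$. The proof of Lemma 4.3 is therefore unchanged. As $\gamma\asymp1$, it gives $N\ge\exp(cM^2)$.

Two vertices of one phase over the same site are now at least $1/r$ apart. Either their shifts differ, or their $y$-coordinates differ by at least $\lfloor r/2\rfloor\cdot200/r^2$. Vertices over different sites are at least $\frac12$ apart. Vertices of different phases $q,q'$ are at least $c\sqrt{|q-q'|}$ apart, counting the initial arc as phase 0.

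To a vertex of phase $q$ with parameter $\tau$ in (4.7), assign the value

$$f_k=F_q(-\tau/r^2)-C_1q ,$$

with $C_1$ a large constant. On the initial arc, let the values fall by 1 at each step. Then

$$f_k-f_{k+1}\ge c/R_k^2\qquad(k<N). \tag{5.4}$$

Let $H$ be a large constant. On the ball of radius $2/(HR_k)$ about $x_k$, prescribe the values and gradients of

$$Q_k(x)=f_k+\langle g_k,x-x_k\rangle+\tfrac H2\|x-x_k\|^2 .$$

For large $H$, these balls keep at least half of the separations just listed.

We check (2.6). It is clear within one ball. For a site with label $b$, at which its strand has the value $Y$, consider

$$\Psi(t,X)=F_q\big(\langle G(b),X-X_q-Y/r\rangle\big)-C_1q .$$

This function has a bounded Hessian for $X\in U_q\times[-1,1]$. At the vertices over the site, $\Psi(x_k)=f_k$. The edges have slopes $O(1/r)$, so (4.1) shows that the first component of $g_k$ is $O(1/r)$. With Lemma 4.3(ii), this gives $\nabla\Psi(x_k)=g_k+O(1/r)$.

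On the corresponding balls we thus have $Q_k-\Psi=O(r^{-2})$ and $\nabla Q_k-\nabla\Psi=O(1/r)$. These balls are at least $1/(2r)$ apart, so (2.6) holds between them. For all other pairs of balls it follows from the separation, as in Step 2 of Lemma 5.1.

Prescribe also the constant $f_1+1$ outside a ball of radius $CM$, and apply Theorem 2.2. We obtain a function $f$ with $L\le C$ and $D\le CM$.

On the ray $x_k+\alpha u_k$, the first stationary point is at distance $1/(HR_k)$, and its value is $f_k-1/(2HR_k^2)$. For large $H$, (5.4) shows that this exceeds $f_{k+1}$. Since $\langle g_{k+1},u_k\rangle=0$ and $f=Q_{k+1}$ near $x_{k+1}$, that point is a strict local minimizer along the ray. So the step satisfies (I). Lemma 4.1 and rescaling complete the proof. □

## 6. Discussion.

Theorems 3.2, 5.2 and 5.3 give the table of §1. In particular, under the hypotheses of Gilbert and Nocedal's convergence theorem, no bound of order smaller than $\varepsilon^{-4}$ can be proved for the PR-FR method. This remains so for the parameters $\sigma_1=10^{-4}$, $\sigma_2=0.1$ of their experiments.

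Their observation that the method recovers after a short step is used in our upper bounds, through (2.3). The examples avoid it because none of their steps is short on the scale $\varepsilon/L$. The cosine of the angle between $d_k$ and $-g_k$ nevertheless decays like $k^{-1/2}$, as in a stalled FR iteration. A bounded level set forces the method to turn back, and the value $\beta_k=-\beta_k^{\rm FR}$ lets it do so without reducing $R_k$. By Theorem 3.2(b), raising this lower limit by a relative amount $1/B$ already improves all three orders.

In our examples $\langle g_k,d_{k-1}\rangle=0$. The lower bounds therefore also hold when $\beta_k^{\rm PR}$ is replaced in (1.2) by the Hestenes-Stiefel parameter.

We have not shown that the exponent 6 is attained with global line minimization, that the bounds for $\mu<1$ are sharp, or that eight variables are needed. The examples are non-convex and have no uniform smoothness beyond a Lipschitz gradient, and we make no claim about typical performance.
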